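# Order-optimal error bounds for sparse signal recovery via unrestricted ℓ₁₋₂-minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrestricted ℓ₁₋₂ model estimates $x_0$ from $y=Ax_0+e$ by minimizing $\|x\|_1-\|x\|_2+\frac\lambda2\|Ax-y\|_2^2$. Xie proved that, under a restricted isometry condition, its error is at most $C\epsilon$, where $\epsilon=\|e\|_2$ and $C$ is an implicit constant. We bound this constant and show that the bound has the right order. Let $s\ge2$, $k\ge 2s$ and $\delta_k\le\delta\le\sqrt{1-s/k}$. For every $s$-sparse signal and every $\lambda>0$, the error is at most an absolute constant times
$$\frac{\sqrt s}{\lambda(1-\delta)}+\frac{\epsilon}{\sqrt{1-\delta}}+\frac{\lambda\epsilon^2}{\Delta\sqrt{(k-s)(1-\delta)}},$$
where $\Delta\in[1/s,1]$ is an explicit measure of the distance from $\delta$ to $\sqrt{1-s/k}$. For $\delta\ge1/2$ we prove a matching worst-case lower bound for all $\lambda$ and $\epsilon$. The first term does not contain $\Delta$, so the bias does not blow up at the threshold. With the best $\lambda$, the error grows only like $\Delta^{-1/2}$. For $\delta<\sqrt{1-s/k}$ the upper bound also applies to the Lasso, where it removes the blow-up from the best previous estimate.

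**Keywords:** compressed sensing, ℓ₁₋₂-minimization, restricted isometry property, worst-case error, DCA algorithm

## 1 Introduction

Compressed sensing seeks a vector $x_0\in R^n$ with at most $s$ nonzero entries from data $y=Ax_0+e$, where $A\in R^{m\times n}$ and $\|e\|_2\le\epsilon$. Finding the sparsest vector that fits the data is NP-hard, so one usually minimizes the ℓ₁ norm instead [1]. Cai and Zhang [2] proved that this succeeds when the restricted isometry constant satisfies $\delta_k<\sqrt{1-s/k}$ with $k\ge4s/3$, and that this threshold cannot be raised uniformly in $s$.

A nonconvex alternative is the ℓ₁₋₂ penalty [3]. Its restricted (constrained) model is
$$\min_{x\in R^n}\ \|x\|_1-\|x\|_2\qquad s.t.\qquad \|Ax-y\|_2\le\epsilon, \tag{1}$$
and its unrestricted model, to which the difference of convex algorithm (DCA) is applied, is
$$\min_{x\in R^n}\ \|x\|_1-\|x\|_2+\frac\lambda2\|Ax-y\|_2^2. \tag{2}$$

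Xie [4, Theorem 1] showed that a solution $x^*$ of (2) satisfies $\|x^*-x_0\|_2\le C\epsilon$, provided that
$$(1-\delta_{s+s_1})(\sqrt{s_1}-1)>(1+\delta_{s_1})(\sqrt s+1) \tag{3}$$
for some $s_1$. The constant $C$ is the root of an equation involving $\lambda\epsilon$. The effect of $\lambda$ is studied there only by experiment.

Restricted isometry conditions for (1) are given in [3, 5]. Without noise, Tran and Webster [6] proved that the null space property of ℓ₁ suffices for (1), and Bi and Tang [7] gave a necessary and sufficient condition. Error bounds for (2) are known under conditions involving restricted orthogonality constants [8] or restricted eigenvalues [9].

The closest results concern the Lasso, which is (2) without the term $-\|x\|_2$. Under $\delta_k<\sqrt{1-s/k}$, Wang, Zhang and Wang [10] obtained, in the matrix setting, a bound of the form $\sqrt s/\lambda+\epsilon+\lambda\epsilon^2/\sqrt s$ with a factor depending on $\delta_k$ and $k/s$. Recently Zhang [11] proved, for $k\ge4s/3$ and $\delta_k\le\delta<\sqrt{1-s/k}$, that
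$$\|x^*-x_0\|_2\le\frac{64\sqrt s}{\lambda(1+\delta)(1-\delta)^2(1-\gamma)^2}\qquad\text{if}\qquad\lambda\|A^Te\|_\infty\le\frac{1-\gamma}{2(1+\gamma)}. \tag{4}$$
Here $\gamma$, defined in (5) below, tends to $1$ at the threshold. So this bound blows up there, even when $e=0$.

This paper makes three contributions, all for $s\ge2$ and $k\ge2s$.

(i) We prove an explicit error bound for (2) under $\delta_k\le\delta\le\sqrt{1-s/k}$, a weaker condition than (3). The bound holds for every $\lambda$, and its bias term does not blow up at the threshold (Theorem 1).

(ii) For $\delta\ge1/2$ and sparse signals, we show that the bound is optimal up to absolute constants, simultaneously in $s,k,\delta,\lambda$ and $\epsilon$ (Theorem 2).

(iii) In the same range we find the best $\lambda$ up to constants, and show that near the threshold (2) then has a smaller order of worst-case error than (1). Below the threshold we also bound the error of the DCA iterates and remove the factor $(1-\delta)^{-1}(1-\gamma)^{-2}$ from (4).

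## 2 Preliminary

We write $\overline S$ for the complement of an index set $S$, and $x_S$ for the vector that equals $x$ on $S$ and vanishes elsewhere. The ℓ₁ distance from $x$ to the $s$-sparse vectors is $\sigma_s(x)$.

**Definition 1** *The restricted isometry constant $\delta_k$ of $A$ is the smallest number such that $(1-\delta_k)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta_k)\|x\|_2^2$ for all $k$-sparse $x$.*

To treat (2) and the Lasso together, for $\alpha\in[0,1]$ we put
$$R_\alpha(x)=\|x\|_1-\alpha\|x\|_2,\qquad F_\alpha(x)=R_\alpha(x)+\frac\lambda2\|Ax-y\|_2^2.$$

**Throughout, $s\ge2$, $n\ge k\ge2s$, $\lambda>0$ and $0<\delta\le\sqrt{1-s/k}$, the last inequality being strict if $\alpha=0$.** Set $L=k-s$, $\rho=2\delta/(1+\delta)$ and
$$\gamma=\frac{\delta\sqrt s}{\sqrt{L(1-\delta^2)}},\qquad \Delta=1-\gamma+\frac{\alpha\gamma}s,\qquad \Gamma=\Delta\sqrt{L(1-\delta)},\qquad B=\frac{\sqrt s}{\lambda(1-\delta)}. \tag{5}$$
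Then $\gamma\le1$, with equality exactly at the threshold. Also $0<\Delta\le1$, and $\Delta\ge1/s$ when $\alpha=1$. We shall use
$$\sqrt{2L(1-\delta)}\ge\tfrac34\sqrt s,\qquad s\,\frac{1+\delta}{1-\delta}\le(1+\sqrt2)^2L. \tag{6}$$
It suffices to check these at $\delta=\sqrt{L/k}\ge1/\sqrt2$. There $L(1-\delta)=s\delta^2/(1+\delta)\ge0.29s$ and $s(1+\delta)/(1-\delta)=(\sqrt k+\sqrt L)^2$.

The first lemma is a quantitative form of the monotonicity argument in [6].

**Lemma 1** *$R_\alpha$ is nondecreasing in each $|x_i|$, and $|R_\alpha(x)-R_\alpha(x')|\le\|x-x'\|_1$. Let $x$ be supported in $S$, let $J\subset\overline S$ and $\beta\in[0,1]$, and put $u=v-\beta v_{S\cup J}$ and $\mu=\min_{i\in S}|u_i|$. Then*
$$R_\alpha(x+v)-R_\alpha(x+\beta v_{S\cup J})\ge\|u_{\overline S}\|_1-\|u_S\|_1+\alpha\min\{\mu,\ \|u_S\|_2-\|v_{\overline S}\|_2\}. \tag{7}$$

**Proof:** The derivative of $R_\alpha$ with respect to $|x_i|$ is $1-\alpha|x_i|/\|x\|_2\in[0,1]$, which gives the first two claims.

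Define $f=\max\{|x+\beta v_S|-|u_S|,0\}$ entrywise. Then, entrywise,
$$|x+v|\ge f+|v_{\overline S}|,\qquad |x+\beta v_{S\cup J}|\le f+|u_S|+\beta|v_J|.$$
Put $r=\|f\|_2$, $p=\|u_S\|_2$ and $q=\|v_{\overline S}\|_2$. Since $\langle f,|u_S|\rangle\ge\mu r$, monotonicity shows that the left side of (7) is at least
$$\|u_{\overline S}\|_1-\|u_S\|_1+\alpha\left(\sqrt{r^2+2\mu r+p^2}-\sqrt{r^2+q^2}\right).$$
Let $c=\min\{\mu,p-q\}$. It remains to show $(c+\sqrt{r^2+q^2})^2\le r^2+2\mu r+p^2$. If $c\ge0$, the square is at most $r^2+(q+c)^2+2cr$. If $c<0$, it is at most $r^2+(q+c)^2=r^2+p^2$. Both suffice. □

The next lemma is the sparse representation of [2], built by the pivotal sampling method of [12].

**Lemma 2** *Let $\|z\|_\infty\le\theta$ and $\|z\|_1\le\ell\theta$ for an integer $\ell\ge0$. There is a random vector $\zeta$, supported in $\mathrm{supp}(z)$, with $\mathbb E\zeta=z$, $\|\zeta\|_0\le\ell$ and $\|\zeta\|_\infty\le\theta$. Moreover, $\mathbb EQ(\zeta)\ge Q(z)$ for every quadratic form $Q$ that is nonnegative on 2-sparse vectors.*

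**Proof:** Suppose two entries $z_i,z_j$ have modulus in $(0,\theta)$. Let $d$ have entries $\mathrm{sign}(z_i)$ and $-\mathrm{sign}(z_j)$ at these positions and zeros elsewhere. Move to $z+c_+d$ or $z-c_-d$, where $c_\pm>0$ are the first steps at which one of the two moduli reaches $0$ or $\theta$. Choose the probabilities so that the mean is $z$.

This preserves the ℓ₁ norm and raises the mean of $Q$ by $c_+c_-Q(d)\ge0$. After finitely many steps at most one modulus lies in $(0,\theta)$, so at most $\ell$ entries are nonzero. □

Both estimates below use the averaging technique of [2].

**Lemma 3** *Let $\delta_k\le\delta$ and $0\le\ell\le L$. Let $z$ be as in Lemma 2, and let $h$ be $(k-\ell)$-sparse with support disjoint from that of $z$. Then, with $v=h+z$,*
$$\|h\|_2\,|\langle Ah,Az\rangle|\le\gamma\theta\sqrt{L\ell/s}\ \|Ah\|_2^2, \tag{8}$$
$$\sqrt{1-\delta}\,\|v\|_2\le\tfrac12\theta\sqrt{L(1+\delta)}+\sqrt2\,\|Av\|_2. \tag{9}$$

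**Proof:** Let $\hat h$ and $\hat\zeta$ be the normalizations of $h\neq0$ and of a nonzero value of $\zeta$. Put $b_1=\|A\hat h\|_2^2-1$ and $b_2=\langle A\hat h,A\hat\zeta\rangle$. On the union of the two supports, $A^TA-I$ has norm at most $\delta$, so $b_1^2+b_2^2\le\delta^2$. The identity
$$\delta^2(1+b_1)^2-(1-\delta^2)(\delta^2-b_1^2)=(\delta^2+b_1)^2$$
now gives $|b_2|\le\delta(1+b_1)/\sqrt{1-\delta^2}$. Since $\|\zeta\|_2\le\theta\sqrt\ell$, averaging proves (8).

For (9), let $Q(x)=\|x\|_2^2-\|Ax\|_2^2/(1+\delta)$, with associated bilinear form $Q(\cdot,\cdot)$. On $k$-sparse vectors, $0\le Q(x)\le\rho\|x\|_2^2$. Put $V=\mathbb EQ(\zeta)-Q(z)\ge0$ and $\xi=h+\zeta/2$. As $|\frac12-\rho|\le\frac12$,
$$\mathbb EQ(\xi-\rho v)=Q\big((1-\rho)h+(\tfrac12-\rho)z\big)+\tfrac14V\ge\mathbb EQ\big((1-\rho)h+(\tfrac12-\rho)\zeta\big)\ge0.$$
Expanding the left side and using $2\mathbb E\xi-\rho v=h+(1-\rho)v$, we get
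$$\rho\,Q\big(h+(1-\rho)v,\ v\big)\le\mathbb EQ(\xi)\le\rho\big(\|h\|_2^2+\ell\theta^2/4\big).$$
Since $\langle h,v\rangle=\|h\|_2^2$, this says
$$(1-\delta)\|v\|_2^2\le\tfrac14(1+\delta)\ell\theta^2+\langle Ah,Av\rangle+(1-\rho)\|Av\|_2^2.$$
Let $P=\frac12\theta\sqrt{L(1+\delta)}$ and $Y=\|Av\|_2$. Then $\|Ah\|_2\le Y+\mathbb E\|A\zeta\|_2\le Y+2P$. Hence the right side is at most $P^2+2PY+2Y^2\le(P+\sqrt2Y)^2$. □

## 3 Main results

**Theorem 1** *Suppose $\delta_k\le\delta$, $x_0\in R^n$ and $y=Ax_0+e$ with $\|e\|_2\le\epsilon$. If $F_\alpha(x^*)\le\inf F_\alpha+\tau$, then*
$$\|x^*-x_0\|_2\le\frac{75\sqrt s}{\lambda(1-\delta)}+\frac{3\epsilon}{\sqrt{1-\delta}}+\frac{32\lambda\epsilon^2}{\Gamma}+\frac{60\,(2\sigma_s(x_0)+\tau)}{\Delta\sqrt s}. \tag{10}$$

The usual proof compares $x^*$ with $x_0$, which loses at least a factor $1/\Delta$ in the first term. In the critical case we compare $x^*$ with a point displaced from $x_0$ along the largest entries of the error. Displaced comparison points also appear in dual certificate arguments such as [13]. Here the displacement is chosen so that the possible decrease of the penalty cancels exactly.

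**Proof:** Let $S$ index $s$ largest entries of $x_0$ in modulus. Put $x_1=(x_0)_S$, $v=x^*-x_0$, $\tau'=\tau+2\sigma_s(x_0)$ and
$$H(w)=R_\alpha(x_1+w)+\frac\lambda2\|Aw-e\|_2^2.$$
By Lemma 1, $|H(w)-F_\alpha(x_0+w)|\le\sigma_s(x_0)$. Therefore
$$H(v)-H(w)\le\tau'\qquad\text{for all }w. \tag{11}$$

Write $a=\|v_S\|_2$ and $t=v_{\overline S}$. If $t$ has more than $L$ nonzero entries, continuity gives a $\theta>0$ with $\sum_i\min\{|t_i|,\theta\}=L\theta$. Otherwise take $\theta=0$. Put
$$J=\{i:|t_i|>\theta\},\qquad j=|J|\le L,\qquad\ell=L-j,\qquad h=v_{S\cup J},\qquad z=v-h.$$
Then $\|z\|_\infty\le\theta$ and $\|z\|_1=\ell\theta$, so Lemma 3 applies to $h$ and $z$. Finally, let $\kappa=1.07\sqrt{s/(1-\delta)}$.

*Case 1: $\|t\|_2<\frac78a$ and $a\le16B$.* Then $\|v\|_2\le22B$, and (10) holds.

In the other two cases we find a vector $u=ch+z$ with $\|v-u\|_2\le B$ such that $Y=\|Au\|_2$ satisfies
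$$L\theta\le\frac{44(\lambda\epsilon^2+\tau')}{\Delta}+51\sqrt s\,B,\qquad Y\le2\epsilon+\frac{2\kappa}\lambda+\sqrt{\frac{2\tau'}\lambda}. \tag{12}$$

*Case 2: $\|t\|_2<\frac78a$ and $a>16B$.* Put
$$r=\sqrt s-\frac{\alpha}{11\sqrt s},\qquad\beta=\frac{r\|h\|_2}{\lambda\|Ah\|_2^2},\qquad u=v-\beta h=(1-\beta)h+z.$$
Since $h$ is $k$-sparse, $\beta\|h\|_2\le B$. In particular $\beta<1/16$, and so $\|u_S\|_2-\|t\|_2\ge\|u_S\|_2/15$.

With $\mu=\min_{i\in S}|u_i|$, the Cauchy–Schwarz inequality gives
$$\|u_S\|_1-\alpha\mu\le\sqrt{s-1+(1-\alpha)^2}\,\|u_S\|_2\le\sqrt{s-\alpha}\,\|u_S\|_2\le r\|u_S\|_2.$$
Since $11\sqrt s>15$, also $\|u_S\|_1-\alpha\|u_S\|_2/15\le r\|u_S\|_2$. Moreover $\|u_{\overline S}\|_1\ge\ell\theta+(1-\beta)j\theta$ and $\|u_S\|_2\le(1-\beta)\|h\|_2$. Thus (7) yields
$$R_\alpha(x_1+v)-R_\alpha(x_1+\beta h)\ge(L-\beta j)\theta-(1-\beta)r\|h\|_2. \tag{13}$$
On the other hand, with $\gamma'=\gamma r/\sqrt s$, the choice of $\beta$ and (8) give
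$$\lambda\beta\langle Ah,Au\rangle=(1-\beta)r\|h\|_2+\lambda\beta\langle Ah,Az\rangle\ge(1-\beta)r\|h\|_2-\gamma'\theta\sqrt{L\ell}. \tag{14}$$

The terms containing $\|h\|_2$ cancel in the sum of (13) and (14). Using $\sqrt{L\ell}\le L-j/2$, $\beta\le1/2$, $j\le L$ and $1-\gamma'\ge\Delta/11$, we see that this sum is at least
$$\theta\big((1-\gamma')L+(\gamma'/2-\beta)j\big)\ge\tfrac12(1-\gamma')L\theta\ge\tfrac1{22}\Delta L\theta.$$
The difference $H(v)-H(\beta h)$ equals the sum of the left sides of (13) and (14), plus $\frac\lambda2Y^2-\lambda\langle e,Au\rangle$. Hence (11) gives
$$\tfrac1{22}\Delta L\theta+\tfrac\lambda2Y^2\le\lambda\epsilon Y+\tau'.$$
It follows that $\Delta L\theta\le11\lambda\epsilon^2+22\tau'$ and $Y\le2\epsilon+\sqrt{2\tau'/\lambda}$, which imply (12).

*Case 3: $\|t\|_2\ge\frac78a$.* Take $u=v$. Now $a\le8\|v\|_2/\sqrt{113}$, so (9) and (6) give
$$\sqrt s\,a\le\frac8{\sqrt{113}}\left(\frac{1+\sqrt2}2L\theta+\sqrt{\frac{2s}{1-\delta}}\,Y\right)\le\frac{10}{11}L\theta+\kappa Y. \tag{15}$$
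Put $X=L\theta-\sqrt s\,a$ and $\omega=1-1/\sqrt L\in[\frac14,1]$. Truncating the entries of $t$ at $\theta$ shows that $\|t\|_1\ge L\theta$ and $R_1(t)\ge L\theta-\theta\sqrt L=\omega L\theta$. Since $L\ge s$, we also have $R_1(v_S)\le(\sqrt s-1)a\le\omega\sqrt s\,a$. By (7) with $\beta=0$ and by (15),
$$\begin{aligned}R_\alpha(x_1+v)-R_\alpha(x_1)&\ge\min\{\|t\|_1-\|v_S\|_1,\ R_1(t)-R_1(v_S)\}\\&\ge\min\{X,\omega X\}\ge\tfrac1{44}L\theta-\kappa Y.\end{aligned}$$
So (11) with $w=0$ gives
$$\tfrac1{44}L\theta+\tfrac\lambda2Y^2\le(\lambda\epsilon+\kappa)Y+\tau'.$$
This implies the bound on $Y$ in (12). It also gives $L\theta\le44(\lambda\epsilon^2+\kappa^2/\lambda+\tau')$. Since $44\kappa^2/\lambda\le51\sqrt s\,B$, (12) follows.

To finish Cases 2 and 3, apply (9) to $u$:
$$\|u\|_2\le\frac{L\theta}{\sqrt{2L(1-\delta)}}+\frac{\sqrt2\,Y}{\sqrt{1-\delta}}. \tag{16}$$
By (12) and (6), the first term is at most $32\lambda\epsilon^2/\Gamma+59\tau'/(\Delta\sqrt s)+68B$. The second is at most
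$$\frac{3\epsilon}{\sqrt{1-\delta}}+4B+2\sqrt{B\tau'/\sqrt s}\le\frac{3\epsilon}{\sqrt{1-\delta}}+5B+\frac{\tau'}{\sqrt s}.$$
Adding $\|v-u\|_2\le B$ proves (10). □

**Remark 1** *Taking $\tau=1$ shows that $F_\alpha$ has a bounded nonempty sublevel set, so minimizers exist. Also, (7) with $\beta=0$ and (11) with $w=0$ give the ℓ₁ estimate*
$$\|x^*-x_0\|_1\le3\sqrt s\,\|x^*-x_0\|_2+\lambda\epsilon^2/2+2\sigma_s(x_0)+\tau. \tag{17}$$

**Remark 2** *With $k=s+s_1$, condition (3) forces $s_1>s$ and $\delta_k<1-\sqrt{s/s_1}<\sqrt{1-s/k}$. Thus Theorem 1 covers every matrix allowed in [4] for $s\ge2$. It also covers $\delta_{2s}\le1/\sqrt2$, whereas (3) never holds for $k=2s$.*

Let $E(\lambda,\epsilon)$ be the supremum of $\|x^*-x_0\|_2$ over all matrices of any size with $\delta_k\le\delta$, all $s$-sparse $x_0$, all $\|e\|_2\le\epsilon$ and all minimizers $x^*$ of $F_\alpha$.

**Theorem 2** *Suppose $\delta\ge1/2$ and $\Delta\ge1/s$; the latter is automatic for model (2). Then for all $\lambda>0$ and $\epsilon\ge0$,*
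$$\frac\Psi{50}\le E(\lambda,\epsilon)\le75\Psi,\qquad\text{where}\qquad\Psi=\frac{\sqrt s}{\lambda(1-\delta)}+\frac\epsilon{\sqrt{1-\delta}}+\frac{\lambda\epsilon^2}\Gamma.$$

**Proof:** The upper bound is Theorem 1. For the lower bound, let $S=\{1,\dots,s\}$ and $g=(1-\alpha,1,\dots,1)$. Take $x_0=(M^2,M,\dots,M,0,\dots,0)$ with support $S$. As $M\to\infty$,
$$R_\alpha(x_0+v)-R_\alpha(x_0)\to\varphi(v)=\langle g_S,v\rangle+\|v_{\overline S}\|_1$$
uniformly on bounded sets. The errors $x^*-x_0$ stay bounded by Theorem 1. If $A$ is invertible, they therefore converge to the unique minimizer $\hat v$ of $\varphi(v)+\frac\lambda2\|Av-e\|_2^2$. Consequently $E\ge\|\hat v\|_2$.

First take $A=\sqrt{1-\delta}\,I$ and $e=-\epsilon g_S/\|g_S\|_2$. Then $\hat v=-g_S/(\lambda(1-\delta))+e/\sqrt{1-\delta}$. Since $\|g_S\|_2^2\ge s/2$,
$$E\ge\frac B{\sqrt2}+\frac\epsilon{\sqrt{1-\delta}}. \tag{18}$$

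For the third term we use a rank-one modification of a multiple of the identity, as in the counterexamples of [2, 14]. Let
$$p=\sqrt{(1-\rho)s/L}\le1,\qquad N=\lceil2L/\rho\rceil,\qquad n=s+N.$$
Let $W$ equal $-1$ on $S$ and $p$ on $\overline S$, and put $w=W/\|W\|_2$. The $k$ largest squared entries of $W$ sum to $(2-\rho)s$, while $\|W\|_2^2\ge(2-\rho)s/\rho$. Hence $\langle w,x\rangle^2\le\rho\|x\|_2^2$ for $k$-sparse $x$. It follows that
$$A_\eta=\sqrt{1+\delta}\,(I-ww^T)+\eta\,ww^T,\qquad0<\eta\le\sqrt{1+\delta},$$
is invertible and has $\delta_k\le\delta$.

Put $D=\langle g,w\rangle$, $q=p/\|W\|_2$ and $g^\perp=g-Dw$. Since $2Lp/\rho=s/\gamma$, the number $\langle g,W\rangle=Np-s+\alpha$ lies between $s\Delta/\gamma$ and $s\Delta/\gamma+1\le2s\Delta/\gamma$. Therefore
$$0<D\le\frac{2\sqrt s\,\Delta}\gamma\le5\Gamma,\qquad\frac Dq\le\frac{4\Delta L}\rho,\qquad Dq\le\frac{Np^2}{\|W\|_2^2}\le1. \tag{19}$$
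The bound $5\Gamma$ uses $\sqrt{1+\delta}/\delta\le\sqrt6$. Note that $D^2\le D/q$, and that $g^\perp$ has entries $1-Dq\in[0,1]$ on $\overline S$.

Suppose $\lambda^2\epsilon^2\ge24\Delta L$. As $\rho\ge2/3$, this gives $\lambda^2\epsilon^2\ge4D/q\ge4D^2$. Take $e=\epsilon w$ and $A=A_\eta$ with $\eta=2D/(\lambda\epsilon)\le1$, and consider
$$\hat v=\frac{\lambda\epsilon^2}{4D}\,w-\frac{g^\perp}{\lambda(1+\delta)}.$$
Direct substitution gives $g+\lambda A^T(A\hat v-e)=0$, so $\hat v$ minimizes $\langle g,v\rangle+\frac\lambda2\|Av-e\|_2^2$. Its entries on $\overline S$ are at least $\lambda\epsilon^2q/(4D)-1/\lambda\ge0$. Thus $\varphi(\hat v)=\langle g,\hat v\rangle$, while $\varphi\ge\langle g,\cdot\rangle$ everywhere. So $\hat v$ is the required minimizer, and
$$E\ge\frac{\lambda\epsilon^2}{4D}\ge\frac{\lambda\epsilon^2}{20\Gamma}.$$

Suppose instead that $\lambda^2\epsilon^2<24\Delta L$. If $\gamma\le1/2$, then $\Delta\ge1/2$ and $\lambda\epsilon^2/\Gamma\le7\epsilon/\sqrt{1-\delta}$. If $\gamma>1/2$, then $\sqrt{L(1-\delta)}\le\sqrt{2s}$ and $\lambda\epsilon^2/\Gamma\le24\sqrt2\,B$.

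By (18), we have $\lambda\epsilon^2/\Gamma\le48E$ in all cases. Hence $\Psi\le(\sqrt2+48)E\le50E$. □

## 4 Selection of parameter λ

### 4.1 DCA algorithm

The DCA for (2) [3, 4] starts from $x^0=0$ and takes
$$x^{i+1}\in\operatorname*{argmin}_x\ \|x\|_1-\langle x,d^i\rangle+\frac\lambda2\|Ax-y\|_2^2,$$
where $d^i=x^i/\|x^i\|_2$, or $d^i=0$ if $x^i=0$. It need not reach a global minimizer, but Theorem 1 still controls its iterates.

**Corollary 1** *Suppose $\delta_k\le\delta<\sqrt{1-s/k}$ and $\|e\|_2\le\epsilon$. Let $K$ be the right side of (10) for $\alpha=0$ and $\tau=0$. Then every iterate with $i\ge1$ satisfies*
$$\|x^i-x_0\|_2\le\left(1+\frac{120}{(1-\gamma)\sqrt s}\right)K.$$

**Proof:** Since $\langle x,d^i\rangle\le\|x\|_2$, with equality at $x=x^i$, the values $F_1(x^i)$ are nonincreasing. The point $x^1$ minimizes $F_0$. If $x^*$ minimizes $F_1$, then
$$F_1(x^i)-F_1(x^*)\le F_1(x^1)-F_1(x^*)\le\|x^*\|_2-\|x^1\|_2\le2K,$$
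because Theorem 1 puts both $x^*$ and $x^1$ within $K$ of $x_0$. Now apply Theorem 1 with $\alpha=1$ and $\tau=2K$. □

### 4.2 The size of parameter λ

**Theorem 3** *Assume the hypotheses of Theorem 2, and let $\epsilon>0$. Then*
$$\frac\epsilon{50\sqrt{\Delta(1-\delta)}}\le\inf_{\lambda>0}E(\lambda,\epsilon)\le E\Big(\frac{\sqrt{\Delta L}}\epsilon,\ \epsilon\Big)\le\frac{180\,\epsilon}{\sqrt{\Delta(1-\delta)}}.$$
*If also $\Delta\le1/8$, then minimizing $R_\alpha$ subject to $\|Ax-y\|_2\le\epsilon$ has worst-case error at least $\epsilon/(20\Delta\sqrt{1-\delta})$ over the same class.*

**Proof:** The upper bound follows from (10) and (6). Since $\sqrt s/\Gamma\ge\gamma/\Delta$ and $\gamma+\Delta\ge1$, the arithmetic–geometric mean inequality gives
$$\Psi\ge\frac\epsilon{\sqrt{1-\delta}}\left(1+2\sqrt{\gamma/\Delta}\right)\ge\frac\epsilon{\sqrt{\Delta(1-\delta)}}.$$
Theorem 2 now gives the lower bound.

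For the last claim we keep the notation of the proof of Theorem 2. By (19), $D/q\le N/4$. Hence
$$\|g^\perp\|_2^2\ge N-D^2\ge3N/4\ge3D/q.$$
Take $e=\epsilon w$ and $A=A_\eta$ with $\eta=D\sqrt{1+\delta}/\|g^\perp\|_2\le\sqrt{1+\delta}$. The unique minimizer of $\langle g,v\rangle$ on the ellipsoid $\|Av-e\|_2\le\epsilon$ satisfies $A\hat v=e-\epsilon A^{-1}g/\|A^{-1}g\|_2$. That is,
$$\hat v=\frac\epsilon{\sqrt{1+\delta}}\left(\Big(1-\frac1{\sqrt2}\Big)\frac{\|g^\perp\|_2}D\,w-\frac{g^\perp}{\sqrt2\,\|g^\perp\|_2}\right).$$
Its entries on $\overline S$ are nonnegative because $3(\sqrt2-1)>1$. So it is also the unique minimizer of $\varphi$ on this compact set, and the errors converge to it as $M\to\infty$. Finally, $\|g^\perp\|_2\ge\sqrt{3L/2}$ and $D\le5\Gamma$ give the stated bound. □

For example, at $k=2s$ and $\delta=1/\sqrt2$ we have $\Delta=1/s$ for $\alpha=1$. The best worst-case error of (2) then has order $\sqrt s\,\epsilon$. For $s\ge8$, that of (1) has order at least $s\epsilon$.

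When the noise is weakly correlated with the columns of $A$, the terms in $\epsilon$ can be dropped.

**Corollary 2** *Suppose $\delta_k\le\delta$, $x_0$ is $s$-sparse and $\lambda\|A^Te\|_\infty\le\Delta/400$. Then every minimizer $x^*$ of $F_\alpha$ satisfies $\|x^*-x_0\|_2\le200\sqrt s/(\lambda(1-\delta))$.*

**Proof:** Let $F^\circ$ be the objective for the noiseless data $Ax_0$, and let $x^\circ$ minimize it. The difference $F_\alpha(x)-F^\circ(x)$ is $-\lambda\langle A^Te,x-x_0\rangle$ plus a constant. Hence $F^\circ(x^*)\le F^\circ(x^\circ)+\tau$ with
$$\tau=\frac\Delta{400}\big(\|x^*-x_0\|_1+\|x^\circ-x_0\|_1\big).$$
Applying (10) and (17) to $F^\circ$ gives $400\tau/\Delta\le450\sqrt s\,B+181\tau/\Delta$. Thus $\tau/\Delta\le2.06\sqrt s\,B$, and (10) gives the result. □

For $\alpha=0$ this removes the factor $(1-\delta)^{-1}(1-\gamma)^{-2}$ from (4). The condition on $\lambda$ has the same order as in (4), with a stricter numerical constant.

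In the experiments of [4], which use Gaussian matrices, the success rate rises with $\lambda$ and then levels off. By Theorem 2, the restricted isometry property alone does not keep the error bounded as $\lambda\to\infty$. It does stay bounded under the quotient property, by the device of Wojtaszczyk [15].

**Corollary 3** *Suppose $\delta_k\le\delta$, and every $e\in R^m$ equals $Az$ for some $z$ with $\|z\|_1\le d\sqrt s\,\|e\|_2$. If $\|e\|_2\le\epsilon$, then for every $\lambda>0$ the minimizers of $F_\alpha$ satisfy*
$$\|x^*-x_0\|_2\le\frac{75\sqrt s}{\lambda(1-\delta)}+\frac{2\epsilon}{\sqrt{1-\delta}}+\frac{122}\Delta\left(d\epsilon+\frac{\sigma_s(x_0)}{\sqrt s}\right).$$

**Proof:** Apply Theorem 1 without noise to the signal $x_0+z$, using $\sigma_s(x_0+z)\le\sigma_s(x_0)+d\sqrt s\,\epsilon$. Splitting $z$ as $v$ was split in that proof, (16) and (6) give $\|z\|_2\le\frac43d\epsilon+\sqrt2\epsilon/\sqrt{1-\delta}$. The triangle inequality finishes the proof. □

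Let $A$ have independent $N(0,1/m)$ entries, let $n\ge2m$, and let $s=\lfloor cm/\ln(n/m)\rfloor\ge2$ for a small absolute constant $c$. Then, with high probability, both hypotheses of Corollary 3 hold with $k=2s$, $\delta=1/2$ and an absolute constant $d$ [1, Chapters 9 and 11].

## 5 Conclusion

For $s\ge2$, $k\ge2s$ and $1/2\le\delta\le\sqrt{1-s/k}$, the worst-case error of the unrestricted ℓ₁₋₂ model on $s$-sparse signals is determined up to absolute constants, for every $\lambda$ and every noise level. Approaching the threshold affects only the term that grows with $\lambda$, and the best choice of $\lambda$ reduces this effect to a factor $\Delta^{-1/2}$. For $\delta<1/2$ only the upper bound is proved, and the numerical constants have not been optimized.
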